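# Lower bounds for sequential conic-SKD minimisation and the cost of an affine restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential minimisation of the conic squared-kernel discrepancy (SKD) builds a Nyström measure one Dirac measure at a time, with optimal step sizes. With Frank–Wolfe directions, it depends on a positive function $f$, the affine restriction. We relate the influence of $f$ to an importance-sampling variance $V(f)$. For a continuous kernel with universal square on a compact space, and a non-atomic initial measure with full support, the conic SKD after $n$ iterations is at most $(V(f)+o(1))/n$. We then bound from below the logarithmic average of $n$ times the conic SKD. For Sobolev kernels of order $s$ in dimension $d$ and bounded densities, no choice of directions brings this average below $\min_fV(f)/(1+2s/d)^2$. For problems made of many tight one-dimensional Laplace clusters of finitely many types, it is arbitrarily close to $V(f)/9$, whatever values $f$ assigns to the types. The functional $V$ is thus exact on this family, and the previous bound is sharp for $s=d=1$. Finally, for narrow Matérn kernels on the torus and a continuous positive density $p$, the restriction defined by the potential loses a factor of order $\int p^2$ against the one defined by the kernel diagonal.

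## 1. Introduction

The Nyström method replaces the measure $\mu$ defining a kernel integral operator by a sparse measure $\nu$. The squared Hilbert–Schmidt distance between the two operators, acting on the reproducing kernel Hilbert space (RKHS) of the kernel $K$, is the SKD of Gauthier and Suykens [8]. Its minimum over all rescalings of $\nu$ is the conic SKD.

In [1, Algorithm 5.1], the conic SKD is minimised by line searches towards Dirac measures, along either Frank–Wolfe (FW) or best-improvement (BI) directions; see [9] for later developments on matrices. The FW direction depends on an affine restriction $\int f\,d\nu=\mathrm{constant}$. In the experiments of [1], $f=\mathrm{diag}[K]$ performs about as well as BI, whereas the potential $f=g_\mu$ can be very slow. The conclusion of [1] asks for an understanding of this dependence on $f$. We study how much a restriction can gain, and how much it can lose.

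### 1.1. Context

To our knowledge, the best available guarantee is the usual conditional-gradient bound [2, 10]. In the present setting it is of order $U(f)/n$, with

$$U(f)=\Big(\int f\,d\mu\Big)^2\max_x\frac{K(x,x)^2}{f(x)^2}.$$

This upper bound is governed by a single point, and it cannot show that one restriction is worse than another. In the related problem of Hilbert coresets, Campbell and Broderick use norm-proportional weights for both importance sampling and FW [5], and introduce a scale-invariant greedy method close to BI [4].

On the side of lower bounds, Canon and Cullum [6] showed that exact line search is slow when the solution lies on a face of a polytope, because an unwanted weight can only be removed by repeated shrinking. We borrow this idea. A decay of order $1/n$ has also been observed for kernel herding with line search [2, 11]. The order $1/n$ is therefore expected. Our subject is the constant in front of it, which is where the restriction acts.

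### 1.2. Contribution and organisation of the paper

Section 2 fixes the setting. Section 3 introduces $V(f)$ and shows that it asymptotically replaces $U(f)$ (Theorem 3.3).

Section 4 concerns Sobolev kernels and bounded densities. Theorem 4.2 limits the gain available from any choice of directions. Theorem 4.3 gives a lower bound for each restriction, and Corollary 4.4 determines the cost of $f=g_\mu$ for narrow Matérn kernels on the torus, up to a factor depending only on $s/d$.

Section 5 constructs clustered problems on which the cost of a restriction is determined to any prescribed accuracy (Theorem 5.1). Section 6 concludes, and Appendix A contains the proofs.

## 2. Theoretical framework and notations

### 2.1. Standing assumptions

Let $\mathcal X$ be a compact metric space and $K$ a continuous symmetric positive-semidefinite (SPSD) kernel on $\mathcal X$. We denote by $\mathcal G$ the RKHS of $K^2$, with norm $\|\cdot\|$, and set $S_x=K^2(x,\cdot)\geq0$. We assume that $K^2$ is *universal*, i.e. that $\mathcal G$ is dense in $C(\mathcal X)$.

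For a finite measure $\nu$, we write $\nu(\phi)=\int\phi\,d\nu$ and $g_\nu=\int S_x\,d\nu(x)$. The initial measure $\mu$ is finite, non-atomic and has full support, so that $g=g_\mu>0$. The conic SKD of $\nu$ is $\min_{c\geq0}\|g-cg_\nu\|^2$. A *restriction* is a continuous function $f>0$.

### 2.2. Sequential procedures

We always rescale the current measure $\nu_n$ optimally, and set

$$v_n=g_{\nu_n},\qquad r_n=g-v_n,\qquad C_n=\|r_n\|^2,\qquad \sigma_n^2(x)=K(x,x)^2-\frac{v_n(x)^2}{\|v_n\|^2}.$$

Thus $C_n$ is the conic SKD of $\nu_n$. Since $r_n\perp v_n$, we have $C_n=\mu(r_n)$, and $C_n>0$ by universality.

As in [1], $\nu_1$ is a best one-point measure, located at some $x_0$. An iteration selects $x_n$ with $r_n(x_n)>0$, and the optimal step projects $g$ onto the cone spanned by $v_n$ and $S_{x_n}$. Any sequence obtained in this way is called a *run*.

Since $C_{n+1}<C_n\leq C_1$, the projection lies on neither edge of the cone (see also [1, Remark 5.6]). It is therefore the orthogonal projection onto the plane, which gives

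$$\nu_{n+1}=(1-\theta_n)\nu_n+w_n\delta_{x_n},\qquad w_n=\frac{r_n(x_n)}{\sigma_n^2(x_n)},\qquad\theta_n=\frac{w_nv_n(x_n)}{\|v_n\|^2}\in[0,1).\tag{2.1}$$

With $\Delta_n=C_n-C_{n+1}$, we also have

$$r_{n+1}=r_n+\theta_nv_n-w_nS_{x_n},\qquad r_{n+1}(x_n)=0,\qquad\Delta_n=w_nr_n(x_n)=w_n^2\sigma_n^2(x_n).\tag{2.2}$$

In an *FW run with restriction $f$*, the point $x_n$ maximises $r_n/f$. In a *BI run*, it maximises $\Delta_n$. Ties are broken arbitrarily. Since $\max r_n/f\geq C_n/\mu(f)$, both rules give $\Delta_n\geq C_n^2/U(f)$, hence the standard bound

$$C_n\leq U(f)/(n-1).\tag{2.3}$$

### 2.3. Asymptotic constants

We measure the efficiency of a run through

$$\overline c=\limsup_{n\to\infty}nC_n,\qquad\underline c=\liminf_{n\to\infty}\frac{\Sigma_n}{\log n},\qquad\text{with }\Sigma_n=\sum_{k\leq n}C_k.$$

The ratio $\Sigma_n/\log n$ is asymptotically the average of $kC_k$ with weights $1/k$, so $\underline c\leq\overline c$. Our upper bounds concern $\overline c$, and our lower bounds concern $\underline c$. The latter constrain $\Sigma_n$ for all large $n$, and $C_n$ for infinitely many $n$. The index $n$ counts iterations, not distinct support points.

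*Remark 2.1.* The procedures of [1] are stated on finite sets. Suppose that finitely supported measures $\mu_N$ converge weakly to $\mu$, and that $f_N\to f$ uniformly. By compactness and (2.1), FW runs on the supports of the $\mu_N$ have a subsequence converging, at every fixed $n$, to an FW run for $\mu$. Our results thus describe the limit $N\to\infty$ followed by $n\to\infty$. They make no claim about a fixed matrix. ⊲

## 3. Affine restrictions and importance sampling

Let $\sigma(x)$ be the distance from $S_x$ to the line spanned by $g$, so that $\sigma^2(x)=K(x,x)^2-g(x)^2/\|g\|^2$. This function is continuous, and it is positive by universality.

**Definition 3.1.** The *variance* of a restriction $f$ is

$$V(f)=\mu(f)\,\mu(\sigma^2/f).$$

By the Cauchy–Schwarz inequality, the minimum of $V$ is $V_*=\mu(\sigma)^2$, attained at $f=\sigma$. We also have $V(f)\leq U(f)$.

To explain the name, estimate $g$ by importance sampling from $n$ independent points with law $f\mu/\mu(f)$. The component of the estimator orthogonal to $g$ has mean squared norm $V(f)/n$.

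A deterministic run is linked to $V$ because the mass that it adds must reproduce $\mu$. The natural clock for this statement is the cumulated shrinkage $t_n=\sum_{k<n}\theta_k$.

**Lemma 3.2.** *Consider a run with $C_n\to0$, and continuous functions $\phi_k\to\phi$ uniformly. For every $\eta>0$, there exists $m_0$ such that*

$$\Big|\sum_{k=m}^{n-1}w_k\phi_k(x_k)-(t_n-t_m)\mu(\phi)\Big|\leq\eta\,(1+t_n-t_m),\qquad n>m\geq m_0.$$

**Theorem 3.3.** *Under the standing assumptions, every FW run with restriction $f$ satisfies $\overline c\leq V(f)$, and every BI run satisfies $\overline c\leq V_*$.*

*Remark 3.4.* The choice of $\nu_1$ gives $(\sqrt{C_1}/\|g\|)\,\mathrm{diag}[K]\leq\sigma\leq\mathrm{diag}[K]$. Consequently,

$$V(\mathrm{diag}[K])\leq(\|g\|/\sqrt{C_1})\,V_*.$$

The diagonal therefore nearly minimises $V$ whenever a single point captures only a small part of $\|g\|^2$. This agrees with the similar behaviour of BI and of $f=\mathrm{diag}[K]$ reported in [1]. ⊲

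## 4. Lower bounds for Sobolev kernels

We now add the following assumption.

**(S)** The space $\mathcal X$ is a compact subset of $\mathbb R^d$, or the torus $\mathbb R^d/\mathbb Z^d$, and $\mu$ has a bounded density. For some $s>d/2$, restriction to $\mathcal X$ maps the Sobolev space $H^s$ continuously into $\mathcal G$.

We set $\gamma=1+2s/d$. Matérn kernels of order $s$, whose Fourier transform is proportional to $(c^2+|\xi|^2)^{-s}$, satisfy the condition on $\mathcal G$. Indeed, the self-convolution of this transform is bounded below by a positive multiple of the transform.

An atom of mass $m$ forces a discrepancy of order at least $m^\gamma$. This gives a lower bound on the shrinkage that a run must perform.

**Lemma 4.1.** *Assume (S) and consider a run with $C_n\to0$. Then $t_n\geq\gamma^{-1}\log(1/C_n)-O(1)$. If in addition $\Sigma_n\log n\geq(V'-o(1))\,t_n^2$ for some $V'>0$, then $\underline c\geq V'/\gamma^2$.*

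### 4.1. Arbitrary descent directions

**Theorem 4.2.** *Under (S), every run satisfies $\underline c\geq V_*/\gamma^2$, however the points $x_n$ are chosen.*

As long as the optimal step size is kept, no selection rule can thus improve the constant of BI by more than a factor $\gamma^2$. This covers restrictions that change with $n$, and rules that look ahead. Section 5 shows that the bound cannot be improved for $s=d=1$.

### 4.2. Frank–Wolfe directions

For a restriction $f$, we set $\chi=\sigma^2/(fg)$ and

$$H=\frac{\mu(f)\,\mu(g^2/f)}{\mu(g)^2},\qquad\kappa=\frac{\max(g/f)\,\max(fg/\sigma^2)}{\|g\|^2},$$

$$q=\min_x\frac1{g(x)}\int\min\Big\{1,\frac{\chi(y)}{\chi(x)}\Big\}K^2(x,y)\,d\mu(y).$$

We have $H\geq1$, with equality for $f=g$. The number $q\in(0,1]$ is close to $1$ when $\chi$ varies little over the width of the kernel.

**Theorem 4.3.** *Under (S), every FW run with restriction $f$ satisfies*

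$$\underline c\geq\frac{q^4}{32(1+\kappa)H}\cdot\frac{V(f)}{\gamma^2}.$$

The proof uses the pointwise non-negativity of $K^2$, which always holds in the SKD framework.

**Corollary 4.4.** *On the torus, let $\mu$ have a continuous positive probability density $p$. Let $K$ be the periodised Matérn kernel of order $s$ and length-scale $h$, normalised to unit diagonal. As $h\to0$, FW runs satisfy*

$$\frac{1-o(1)}{\gamma^2}\leq\underline c\leq\overline c\leq1\qquad\text{for }f=\mathrm{diag}[K],$$

$$\frac{1-o(1)}{32\gamma^2}\int p^2\leq\underline c\leq\overline c\leq(1+o(1))\int p^2\qquad\text{for }f=g_\mu.$$

The restriction $f=g_\mu$ is the one that turns conic-SKD minimisation into energy minimisation [1, Section 5.3]. In the setting of Corollary 4.4, it multiplies the constant by a factor of order $\int p^2$. This factor is arbitrarily large when most of the mass lies in a small part of the space.

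## 5. The exact cost of a restriction on clustered problems

### 5.1. Construction

We fix a Matérn function $\Phi$ of order $s>d/2$ on $\mathbb R^d$, with $\Phi(0)=1$. We also fix $J$ *types*, each given by three positive numbers $(a_j,b_j,f_j)$.

For $M\geq2$ and $\varepsilon>0$, let $\mathcal X$ be the union of $JM$ disjoint closed unit cubes, $M$ of each type. On a cube of type $j$, the measure $\mu$ has density $b_j$ and

$$K(x,y)=a_j\,\Phi(\varepsilon(x-y)).$$

Between different cubes, $K=0$. Assumption (S) holds.

The restriction $f$ may depend on $M$ and $\varepsilon$. We only require that, for fixed $M$ and as $\varepsilon\to0$, it converges uniformly to $f_j$ on the cubes of type $j$. This includes all the restrictions tested in [1], namely $1$, $\mathrm{diag}[K]$, $1/\mathrm{diag}[K]$, $g_\mu$ and $1/g_\mu$.

**Theorem 5.1.** *Fix the types and $\eta\in(0,1)$. For every sufficiently large $M$, and then every sufficiently small $\varepsilon$, all FW runs with restriction $f$ satisfy*

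$$(1-\eta)\frac{V(f)}{\gamma^2}\leq\underline c\leq\overline c\leq(1+\eta)\frac{V(f)}4.$$

*For $d=1$ and the Laplace function $\Phi(z)=e^{-|z|/2}$, they satisfy*

$$(1-\eta)\frac{V(f)}9\leq\underline c\leq\overline c\leq(1+\eta)\frac{V(f)}9.$$

For $J=1$ and $f=\mathrm{diag}[K]$, we have $V(f)/V_*\to1$ as $\varepsilon\to0$. The constant $1/\gamma^2=1/9$ in Theorem 4.2 is therefore optimal for $s=d=1$.

As another example, take Laplace clusters with all $a_j=1$. Compared with the diagonal, both $g_\mu$ and $1/g_\mu$ then lose a factor arbitrarily close to $J\sum b_j^2/(\sum b_j)^2$.

### 5.2. A switched-server system

As $\varepsilon\to0$, each cube behaves like a single cell, and FW reduces to the following system.

Let $p_j>0$ with $\sum_jp_j=1$, and let $\lambda_j>0$. There are $M$ cells of each type. A cell $i$ of type $j$ has parameters $\pi_i=p_j/M$ and $\lambda_{(i)}=\lambda_j$, and a level $\ell_i\geq0$. The levels are normalised by $\sum_i\pi_i\ell_i=1$. One step consists of three operations:

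1. Serve a cell $i$ attaining $\rho=\max_i\ell_i/\lambda_{(i)}$.
2. Let a time $\theta=\pi_i\ell_i/(1-\pi_i)$ elapse.
3. Reset $\ell_i$ to $0$, and add $\theta$ to all other levels.

The normalisation is preserved. We call $\theta\ell_i$ the *gain* of the step, where $\ell_i$ is the level before the reset. This is a switched-server system in the sense of [7]. We set $\bar\lambda=\sum_jp_j\lambda_j$ and $\beta=\frac12\bar\lambda\sum_j1/\lambda_j$.

**Lemma 5.2.** *Fix $(p_j,\lambda_j)_{j\leq J}$ and $\eta>0$. For every sufficiently large $M$, and then every sufficiently large $W$, the total duration $T$ and total gain $Z$ of the first $W$ steps of any trajectory satisfy*

$$|M\beta T/W-1|\leq\eta\qquad\text{and}\qquad|Z/(2T)-1|\leq\eta.$$

The difficulty is to exclude persistent oscillations of $\rho$, which would let different types be served at different thresholds. We do this through an entropy estimate on the limit $M\to\infty$. Entropy methods for fluid limits of other queueing systems appear in Bramson [3].

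## 6. Conclusion

Under our standing assumptions, $V(f)$ bounds the asymptotic constant of the FW procedure, and on the clustered Laplace problems it determines this constant to any prescribed accuracy. Under (S), changing the directions gains at most a factor $\gamma^2$ over BI, whereas the potential restriction can lose an arbitrarily large factor. Larger improvements require a different update of the weights.

Two questions remain open. We have proved that $1/\gamma^2$ is the optimal constant only for $s=d=1$. We also do not know whether the factor $H$ can be removed from Theorem 4.3.

## Appendix A. Proofs and technical results

**Proof of Lemma 3.2.** Since $v_n\to g$ in $\mathcal G$, we have $\nu_n(u)\to\mu(u)$ for all $u\in\mathcal G$. Choosing $u\geq1$ bounds the masses of the $\nu_n$. By universality, $\nu_n(\phi)\to\mu(\phi)$ for every continuous $\phi$. Summing (2.1) gives

$$\sum_{k=m}^{n-1}w_k\phi(x_k)=\sum_{k=m}^{n-1}\theta_k\nu_k(\phi)+\nu_n(\phi)-\nu_m(\phi).$$

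This proves the result when $\phi_k=\phi$. The case $\phi=1$ gives $\sum_{k=m}^{n-1}w_k=O(1+t_n-t_m)$, which allows $\phi$ to be replaced by $\phi_k$. ∎

Whenever $C_n\to0$, we also have $v_n\to g$ and $\sigma_n\to\sigma$ uniformly. We use this below without further mention.

**Proof of Theorem 3.3.** By (2.3), $C_n\to0$. For large $k$, the point $x_k$ maximises $r_k/F_k$, where $F_k=f$ for FW and $F_k=\sigma_k$ for BI. In the second case we put $f=\sigma$, so that $F_k\to f$ uniformly in both cases. Set

$$B=\mu(\sigma^2/f),\qquad\rho_k=\max\frac{r_k}{F_k}=\frac{w_k\sigma_k^2(x_k)}{F_k(x_k)}.$$

We have $C_k=\mu(r_k)\leq\rho_k\mu(F_k)$, and hence

$$\log\frac{C_k}{C_{k+1}}\geq\frac{\Delta_k}{C_k}\geq\frac{w_kF_k(x_k)}{\mu(F_k)}.$$

Fix $\eta\in(0,1)$. Apply Lemma 3.2 to $F_k/\mu(F_k)$ and to $\sigma_k^2/F_k$. For $m_0$ large, $m_0\leq k<n$ and $u\geq0$, we obtain

$$\frac{C_n}{C_k}\leq e^{\eta-(1-\eta)(t_n-t_k)},\qquad\sum_{m_0\leq k<n,\ t_n-t_k\leq u}\rho_k\leq Bu+\eta(1+u).$$

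Integrating the second inequality against $(1-\eta)e^{-(1-\eta)u}\,du$ yields

$$\sum_{k=m_0}^{n-1}\rho_ke^{-(1-\eta)(t_n-t_k)}\leq\frac{B+\eta}{1-\eta}+\eta.$$

We may also assume that $\mu(F_k)\leq\mu(f)+\eta$ for $k\geq m_0$. Then

$$(n-m_0)C_n=\sum_{k=m_0}^{n-1}C_k\frac{C_n}{C_k}\leq e^\eta(\mu(f)+\eta)\Big(\frac{B+\eta}{1-\eta}+\eta\Big).$$

Let $n\to\infty$, and then $\eta\to0$. ∎

**Proof of Lemma 4.1.** We have $\theta_k^2=O(w_k^2)=O(\Delta_k)$, so $\sum\theta_k^2<\infty$. By (2.1), there is $c_0>0$ such that $\nu_n(\{x_0\})\geq c_0e^{-t_n}$.

Let $\psi$ be smooth and supported in the unit ball, with $0\leq\psi\leq1=\psi(0)$. For $h<1/2$, the function $\psi_h=\psi((\cdot-x_0)/h)$ satisfies $\mu(\psi_h)\leq c_1h^d$ and $\|\psi_h\|\leq c_2h^{d/2-s}$, by (S). Take $h=c_3e^{-t_n/d}$ with $c_3$ small. Then

$$\tfrac12c_0e^{-t_n}\leq\nu_n(\psi_h)-\mu(\psi_h)\leq c_2h^{d/2-s}\sqrt{C_n}.$$

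Thus $C_n\geq c_4e^{-\gamma t_n}$, which is the first assertion.

If $nC_n\geq\log^2n$, then $\Sigma_n\geq\log^2n$ by monotonicity. Otherwise $t_n\geq(1-o(1))\gamma^{-1}\log n$, and the additional assumption gives $\Sigma_n\geq(V'/\gamma^2-o(1))\log n$. ∎

**Proof of Theorem 4.2.** We first record an elementary inequality. If $y_k\geq0$ and $\sum_{k\geq m}y_k^2\leq C_m$ for all $m$, then

$$\Big(\sum_{k<n}y_k\Big)^2\leq\Big(\sum_{k<n}\frac1k\Big)\sum_{k<n}ky_k^2\leq(1+\log n)\,\Sigma_n.\tag{A.1}$$

If $C_n\not\to0$, then $\underline c=\infty$. Otherwise $t_n\to\infty$ by Lemma 4.1. Take $y_k=\sqrt{\Delta_k}=w_k\sigma_k(x_k)$. Lemma 3.2 gives $\sum_{k<n}y_k\sim\mu(\sigma)t_n$, so Lemma 4.1 applies with $V'=V_*$. ∎

**Proof of Theorem 4.3.** Set $\phi=\sigma^2/f=\chi g$, $B=\mu(\phi)$ and $\rho_k=\max r_k/f$.

*Step 1: a packing inequality.* Let $I$ be a finite set of indices such that

$$\sum_{l\in I,\ l\leq k}w_lK^2(x_l,x_k)\leq Tg(x_k)\qquad\text{for all }k\in I.\tag{A.2}$$

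We claim that $\xi=\sum_{k\in I}w_k\delta_{x_k}$ satisfies $\xi(\phi)\leq2TB/q^2$.

The kernel $P(x,y)=\min\{\chi(x),\chi(y)\}K^2(x,y)$ is SPSD, as a product of SPSD kernels. Moreover,

$$\iint P\,d\xi\,d\xi\leq2T\xi(\phi),\qquad\iint P\,d\mu\,d\mu\leq B,\qquad\iint P\,d\xi\,d\mu\geq q\,\xi(\phi).$$

The claim follows from the Cauchy–Schwarz inequality.

*Step 2: excursions of $\rho_k$.* Fix $\eta>0$ and set $a=1+\kappa+\eta$. Since $S_x\geq0$, (2.2) gives $\rho_{k+1}\leq\rho_k+\theta_k\max(v_k/f)$. By (2.1), we can choose $m_0$ such that, for $k\geq m_0$,

$$\rho_{k+1}\leq a\rho_k,\qquad v_k\leq(1+\eta)g,\qquad\rho_k\leq(1+\eta)w_k\phi(x_k).$$

Let $m_0\leq m<n$ and $h>0$. Split $\{k\in[m,n):\rho_k>h\}$ into maximal intervals of integers. Consider one of them, with first index $i$, and let $\ell$ be $(1+\eta)$ times the sum of its $\theta_k$. For $k$ in this interval, (2.2) gives

$$r_k\leq\rho_if+\ell g,\qquad\sum_{l=i}^kw_lK^2(x_l,x_k)\leq\rho_if(x_k)+\ell g(x_k),$$

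where the second inequality uses $r_{k+1}(x_k)=0$.

Let $I$ be the set of indices of the interval with $\rho_k>2ah$. If $i>m$, then $\rho_i\leq ah$. For $k\in I$, the first inequality at $x_k$ then gives $\rho_if(x_k)\leq\ell g(x_k)$, so (A.2) holds with $T=2\ell$. If $i=m$, which requires $h<\rho_m$, then (A.2) holds with $T=\ell+\rho_m\max(f/g)$.

Applying Step 1 to each interval, we obtain

$$\sum_{k=m}^{n-1}\rho_k\mathbf 1_{\rho_k>2ah}\leq\Gamma\sum_{k=m}^{n-1}\theta_k\mathbf 1_{\rho_k>h}+c\,\rho_m\mathbf 1_{\rho_m>h},\qquad\Gamma=\frac{4(1+\eta)^2B}{q^2},$$

with $c$ independent of $m$, $n$ and $h$.

*Step 3: summation.* Integrate this inequality with respect to $d\sqrt h$. Multiply the result by $\sqrt m-\sqrt{m-1}$ (by $\sqrt{m_0}$ if $m=m_0$), and sum over $m$. This gives

$$\sum_{k<n}\sqrt k\,\rho_k^{3/2}\leq\sqrt{2a}\,\Gamma\sum_{k<n}\sqrt k\,\theta_k\rho_k^{1/2}+O(1).\tag{A.3}$$

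The remainder is bounded because $\sum\rho_m^2<\infty$, which implies $\sum m^{-1/2}\rho_m^{3/2}<\infty$ by Hölder's inequality.

Lemma 3.2 gives $\sum_{k<n}\rho_k\sim Bt_n$. By Hölder's inequality again, the left-hand side of (A.3) is at least

$$(1-o(1))\,(Bt_n)^{3/2}(\log n)^{-1/2}.$$

This tends to infinity, since $t_n\geq\gamma^{-1}\log n-O(1)$ by (2.3) and Lemma 4.1.

On the right-hand side, (2.1) and (2.2) give $\theta_k^2\rho_k\sim\|g\|^{-4}\Delta_k\,w_k\,(g^2/f)(x_k)$. By the Cauchy–Schwarz inequality and Lemma 3.2, the sum there is at most

$$(1+o(1))\,\|g\|^{-2}\big(\Sigma_n\,t_n\,\mu(g^2/f)\big)^{1/2}.$$

Since $\|g\|^2=\mu(g)$, Lemma 4.1 applies with

$$V'=\frac{B^3\|g\|^4}{2a\Gamma^2\mu(g^2/f)}=\frac{q^4\,V(f)}{32a(1+\eta)^4H}.$$

Let $\eta\to0$. ∎

**Proof of Corollary 4.4.** Let $I_h=\int K^2(0,y)\,dy$. As $h\to0$, we have $I_h\to0$, and $K^2/I_h$ is an approximate identity. Hence $g/I_h\to p$ uniformly, $\|g\|^2\sim I_h\int p^2$, and $\sigma\to1$ uniformly. It follows that $V_*\to1$ and $V(g)\to\int p^2$, while $V(\mathrm{diag}[K])\leq1$.

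For $f=g$, we have $H=1$ and $\kappa=O(I_h)$. Moreover $I_h^2\chi\to p^{-2}$ uniformly, so $q\to1$. The result follows from Theorems 3.3, 4.2 and 4.3. ∎

**Proof of Lemma 5.2.** The constants implied by $O(\cdot)$ depend only on $(p_j,\lambda_j)_{j\leq J}$.

*Step 1: balance identities.* The normalisation gives $\rho\geq1/\bar\lambda$, so every step lasts at least a constant times $1/M$. Let $Q=\sum_i\pi_i\ell_i^2$, and note that $Q\leq\max_i\ell_i=O(M)$. A direct computation shows that, when cell $i$ is served:

- (a) $Q$ changes by $\theta(2-\ell_i)=\theta(2-\lambda_{(i)}\rho)$;
- (b) the mean level of type $j$ changes by $\theta(1-\mathbf 1_{\{i\text{ has type }j\}}/p_j)$.

By (a), $|Z-2T|=O(M)$. Since $T\to\infty$ as $W\to\infty$, uniformly over trajectories, this proves the second assertion.

Call a step *low* if $\rho\leq4/\min_j\lambda_j$, and set $L=4\max_j\lambda_j/\min_j\lambda_j$. Every other step decreases $Q$ by at least $2\theta$, so a low step begins within a time $O(M)$. After a low step, all levels, and hence $Q$, are at most $2L$. The next low step therefore begins within a time $L$. From the first low step onwards, all levels are thus at most $3L$, and $\theta=O(1/M)$.

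It remains to prove the following claim. Fix $R\geq1$. For $M$ large, every time interval of length $R$ that begins at least a time $M$ after the first low step contains $M(\beta R+O(\sqrt R))$ steps. The initial period lasts $O(M)$ and contains $O(M^2)$ steps, so the first assertion follows by taking $R$, then $M$, then $W$ large.

*Step 2: the limit $M\to\infty$.* Take any sequence of such intervals with $M\to\infty$, and translate each one to $[0,R]$. It suffices to prove the claim along a subsequence.

Let $\rho^M(t)$ be the value of $\rho$ for the step in progress at time $t$. Let $\alpha_j^M(t)$ be the indicator that this step serves type $j$. The function

$$N_j^M(t)=\int_0^t\frac{(1-p_j/M)\,\alpha_j^M}{p_j\lambda_j\rho^M}$$

increases by exactly $1/M$ during each step of type $j$.

A step increases $\rho$ by at most $\theta/\min_j\lambda_j$. By Helly's theorem and weak-* compactness, we may assume that $\rho^M\to\rho$ pointwise on $\mathbb R$ and that $\alpha_j^M\to\alpha_j$ weak-*. The limit $\rho$ is bounded above and away from $0$, the function $\rho(t)-t/\min_j\lambda_j$ is non-increasing, and $\sum_j\alpha_j=1$. Furthermore, $N_j^M\to N_j$ locally uniformly, with $N_j'=\alpha_j/(p_j\lambda_j\rho)$.

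Identities (b) and (a) give, uniformly in $t<t'$,

$$\int_t^{t'}(\alpha_j-p_j)=O(1),\qquad\int_t^{t'}\Big(\rho\sum_j\lambda_j\alpha_j-2\Big)=O(1).\tag{A.4}$$

Once a cell has been served, its level is the time elapsed since the end of its last service. Between two consecutive services of a cell, each other cell of the same type is served exactly once: it has the higher level until it is served, and the lower level afterwards. Hence, on bounded time intervals,

$$\alpha_j^M(t)\big[N_j^M(t)-N_j^M(t-\lambda_j\rho^M(t))-1\big]=O(1/M).$$

The bracket converges pointwise and boundedly. Therefore

$$N_j(t)-N_j(t-\lambda_j\rho(t))=1\qquad\text{for almost every }t\text{ with }\alpha_j(t)>0.\tag{A.5}$$

*Step 3: the entropy estimate.* By (A.4), $N_j$ maps $\mathbb R$ onto $\mathbb R$. Let $\tau(u)=\min\{t:N_j(t)=u\}$. This increasing map sends Lebesgue measure to $N_j'(t)\,dt$. For almost every $u$, the functions $N_j$ and $\rho$ are therefore differentiable at $\tau(u)$, the identity (A.5) holds there, and $\tau'(u)=1/N_j'(\tau(u))$.

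The set $N_j^{-1}(\{u-1\})$ is a singleton for all but countably many $u$. So (A.5) gives

$$\tau(u)-\lambda_j\rho(\tau(u))=\tau(u-1)\qquad\text{for almost every }u.$$

Both sides are differentiable almost everywhere and agree on a set of full measure. Their derivatives thus agree almost everywhere, that is,

$$1-\lambda_j\rho'(\tau(u))=\tau'(u-1)/\tau'(u)>0.$$

The derivative $\tau'$ is bounded away from $0$, and $\int_{u-1}^u\tau'=O(1)$. Hence $\int_{u-1}^u|\log\tau'|=O(1)$. Taking logarithms and integrating in $u$, the right-hand side telescopes, and we get

$$\int_t^{t'}N_j'\,\log(1-\lambda_j\rho')=O(1).$$

Here and below, an integrand is understood to vanish where $\alpha_j=0$.

Let $\Psi(z)=-z-\log(1-z)$, so that $\Psi(z)\geq\frac14\min\{z^2,|z|\}$ for $z<1$. Multiply the last estimate by $p_j$ and sum over $j$. Since $\sum_j\alpha_j=1$,

$$\sum_j\int_t^{t'}\frac{\alpha_j}{\lambda_j\rho}\,\Psi(\lambda_j\rho')+\int_t^{t'}\frac{\rho'}{\rho}=O(1).$$

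The function $\log\rho$ is bounded, and is the sum of a linear function and a non-increasing one. The singular part of its derivative is therefore $-\omega$ for some measure $\omega\geq0$, and the second integral equals $\omega((t,t'))+O(1)$. We conclude that

$$\int_{\mathbb R}\min\{\rho'^2,|\rho'|\}+\omega(\mathbb R)=O(1).$$

By the Cauchy–Schwarz inequality, the total variation of $\log\rho$ on $(0,R)$ is $O(\sqrt R)$. The same holds for $1/\rho$.

*Step 4: counting the steps.* Integrating by parts against $1/\rho$ and using (A.4), we obtain

$$\int_0^R\frac{\alpha_j}\rho=p_j\int_0^R\frac1\rho+O(\sqrt R),\qquad2\int_0^R\frac1\rho=\sum_j\lambda_j\int_0^R\alpha_j+O(\sqrt R)=\bar\lambda R+O(\sqrt R).$$

Thus $N_j(R)=\bar\lambda R/(2\lambda_j)+O(\sqrt R)$. Summing over $j$ proves the claim. ∎

**Proof of Theorem 5.1.** Denote the cubes by $I_i$, and let $a_{(i)}$, $b_{(i)}$, $f_{(i)}$ be the parameters of the type of $I_i$. Set

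$$g_i=a_{(i)}^2b_{(i)},\qquad E=\sum_ib_{(i)}g_i,\qquad\pi_i=b_{(i)}g_i/E,\qquad\lambda_{(i)}=f_{(i)}/g_i.$$

These parameters have the form required in Section 5.2, with $(p_j,\lambda_j)$ independent of $M$. As $\varepsilon\to0$, we have $\|g\|^2\to E$ and, uniformly on $I_i$, $g\to g_i$ and $\sigma^2\to a_{(i)}^2(1-\pi_i)$. Therefore

$$V(f)\to E\bar\lambda\sum_i\frac{1-\pi_i}{\lambda_{(i)}}=2EM\beta\,(1+O(1/M)).\tag{A.6}$$

*Step 1: reduction to the switched-server system.* For an FW run, define

$$\ell_i^k=\frac{\max_{I_i}r_k}{g_i},\qquad\Lambda_k=\sum_i\pi_i\ell_i^k,\qquad G_k=2E\Lambda_k=2\sum_ib_{(i)}\max_{I_i}r_k.$$

The levels $\ell_i^k$ are non-negative. Indeed, the residual vanishes at the point just selected (initially at $x_0$), and it does not decrease on the other cubes. We also have $G_k\geq2\mu(r_k)=2C_k$.

Fix $M$, and let $o(1)$ refer to $k\to\infty$ followed by $\varepsilon\to0$. Suppose that $x_k\in I_i$. Then $r_k(x_k)=(1+o(1))g_i\ell_i^k$, and $i$ maximises $\ell_i^k/\lambda_{(i)}$ up to a factor $1+o(1)$. From (2.1) and (2.2),

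$$\theta_k=(1+o(1))\frac{\pi_i\ell_i^k}{1-\pi_i},\qquad\Delta_k=(1+o(1))E\theta_k\ell_i^k,\qquad\ell_{i'}^{k+1}=\ell_{i'}^k+(1+o(1))\theta_k\quad(i'\neq i).$$

Uniformly for $y\in I_i$, we also have

$$r_k(y)-r_{k+1}(y)=w_k\Big[K^2(x_k,y)-\frac{v_k(x_k)v_k(y)}{\|v_k\|^2}\Big]=(1+o(1))\,r_k(x_k),$$

so that $\ell_i^{k+1}=o(1)\,\ell_i^k$.

Fix $W$. The normalised states $\ell^k/\Lambda_k$ lie in a compact set, and there are finitely many possible sequences of $W$ selected cubes. Every limit point of the windows $(\ell^{k+l}/\Lambda_k)_{0\leq l\leq W}$ is thus a trajectory of the switched-server system. Along such a limit, $(t_{k+W}-t_k)/\Lambda_k\to T$ and $(C_k-C_{k+W})/(E\Lambda_k^2)\to Z$. Lemma 5.2 and (A.6) then give

$$t_{k+W}-t_k\approx\frac{WG_k}{V(f)},\qquad C_k-C_{k+W}\approx\frac{WG_k^2}{V(f)}.\tag{A.7}$$

Here $\approx$ means that the ratio of the two sides is as close to $1$ as we wish, on taking successively $M$ large, $W$ large, $\varepsilon$ small and $k$ large. From now on, $M$, $W$ and $\varepsilon$ are fixed accordingly.

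*Step 2: the lower bound.* Let $V'=(1-\eta)V(f)$. Set $y_k=\sqrt{V'}(t_{k+W}-t_k)/W$ for large $k$, and $y_k=0$ otherwise. By (A.7), $y_k^2\leq(C_k-C_{k+W})/W$, so $\sum_{k\geq m}y_k^2\leq C_m$ for all $m$. Moreover, $\sum_{k<n}y_k\geq\sqrt{V'}\,t_n-O(1)$. Inequality (A.1) and Lemma 4.1 give $\underline c\geq V'/\gamma^2$.

*Step 3: the upper bound.* Suppose that $\liminf G_k/C_k\geq\zeta$. By (A.7),

$$\frac1{C_{k+W}}-\frac1{C_k}\geq\frac{C_k-C_{k+W}}{C_k^2}\geq\frac{W(\zeta^2-o(1))}{(1+\eta)V(f)}\qquad(k\to\infty).$$

Hence $\overline c\leq(1+\eta)V(f)/\zeta^2$. We can always take $\zeta=2$, which proves the first assertion.

*Step 4: the Laplace function.* Here $s=1$ and $\gamma=3$, and it remains to show that we can take $\zeta=3$. It suffices to consider the indices $k$ with $G_k\leq3C_k$. Write $C=C_k$, $L_i=\max_{I_i}r_k$ and $D_i=\int_{I_i}(L_i-r_k)$. The numbers $L_i$ and $D_i$ are non-negative, and

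$$\sum_ib_{(i)}L_i=G_k/2,\qquad\sum_ib_{(i)}D_i=G_k/2-C.$$

They are therefore all $O(C)$.

Fix an interval $I=I_i$, with parameters $a$ and $b$. Let $r$ be the potential on $\mathbb R$ of $(\mu-\nu_k)|_I$ for the kernel $a^2e^{-\varepsilon|x-y|}$. It coincides with $r_k$ on $I$, and is a decaying exponential on each side of $I$. Its contribution to $C$, and its distributional second derivative, are

$$C^{(i)}=\frac1{2\varepsilon a^2}\int_{\mathbb R}(r'^2+\varepsilon^2r^2),\qquad r''=\varepsilon^2r-2\varepsilon a^2(\mu-\nu_k)|_I.$$

The function $r$ has $L^1(I)$ norm $O(C)$, and is $\frac12$-Hölder with constant $O(\sqrt C)$. Averaging over subintervals of length $C^{1/3}$ gives $\|r\|_\infty=O(C^{2/3})$.

Set $e_0=\varepsilon\|r\|_\infty$ and $A=2\varepsilon a^2b+\varepsilon^2\|r\|_\infty$. Then $r''\geq-A$ on $\mathbb R$, and $|r'|\leq e_0$ outside $I$.

Suppose that $y\in I$ and $r'(y)=u>e_0$. For almost every $z$ with $0<z<(u-e_0)/A$, we have $r'(y+z)\geq u-Az>e_0$. The corresponding segment therefore lies in $I$, and $r$ increases along it by at least $(u-e_0)^2/(2A)$. The case $r'(y)<-e_0$ is symmetric. Thus

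$$|r'|\leq e_0+\sqrt{2A(L_i-r)}\qquad\text{almost everywhere on }I.$$

It follows that $\int_Ir'^2\leq4\varepsilon a^2bD_i+o(C)$. The remaining terms of $C^{(i)}$ are $O(\|r\|_\infty^2)=o(C)$, so $C^{(i)}\leq2bD_i+o(C)$. Summing over the intervals gives $C\leq G_k-2C+o(C)$, that is, $G_k\geq(3-o(1))C_k$. ∎
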